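# Convex Recourse under Misspecification: A Product Law for a Wrong Model and Fresh Data

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A decision maker holds a demand model that lies at an unknown type-2 Wasserstein distance $\delta$ from the truth, together with $M$ fresh observations of demand. Acting on the model alone can incur regret of order $\delta$. We ask what fraction of this loss the observations can remove, uniformly over the dimension, variance, and tails of demand.

**Methodology/results:** We consider costs that are jointly convex in a $d$-dimensional decision and the demand, and $L$-Lipschitz in the demand for the Euclidean norm. Let $K\in\{2,3,\dots,\infty\}$ be the number of affine pieces of the cost. Optimizing under a distribution with Wasserstein error $\delta$ and total variation error $\varepsilon\le 1/2$ has regret at most of order $L\delta\min\{\sqrt{K\varepsilon},\,1/\log(1/\varepsilon)\}$, and this order is attained for every $K$ and $\varepsilon$. We then determine the minimax regret, in the worst case over costs, models, and demand dimensions. It is of order $L\delta/\log(e+M/d)$ for general convex costs, and of order $L\delta M^{-1/4}$ for each fixed $d$ and finite $K$. For $d=1$ we also obtain the exact order in $K$. For finite $K$, the rate in $M$ is achieved by solving linear programs, without knowledge of $\delta$. For the newsvendor the rule is in closed form.

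**Managerial implications:** For such costs, model error and sampling error multiply. Fresh data can therefore remove most of the worst-case loss from misspecification even when they cannot detect the distribution shift or estimate its effect on profit. The guarantee fails for costs that are bilinear in the decision and an uncertain price.

## 1. Introduction

Operational decisions are usually made with a demand model that is somewhat out of date. The model may come from last season's sales, another store, or a simulator. Some observations from the current environment are often available too, but they may be few relative to the variability of demand.

Liu, Chen, Wang, and Wang (2024) study this difficulty for the newsvendor. They measure misspecification by a quadratic optimal-transport cost, and they derive an order quantity that depends on an index $\alpha$ of misspecification aversion. Their profit guarantee contains a term that is linear in the Wasserstein distance $\delta$ between past and future demand, and no amount of training data removes it. They propose heuristics that use a few observations from the new environment to estimate $\delta$ and select $\alpha$. A rigorous treatment is the first open direction in their conclusion.

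We study the decision problem behind that question: *how much of the loss from a wrong model can fresh data remove?* One might expect that the best possible regret is the smaller of two quantities, the model's error and the regret of using the fresh data alone. Under this view, the observations are useless against a shift that is small compared with their sampling noise.

This expectation fails for the newsvendor, and for the whole class of jointly convex, Lipschitz costs. The minimax regret is $\delta$ times a factor that tends to zero with $M$. The factor does not depend on the model, on $\delta$, or on the dimension or variability of demand. We determine its order.

### 1.1. Summary of Main Contributions

**A sharp product inequality.** The classical stability bound for stochastic programs is $2L\delta$. We show that joint convexity improves it by a factor of order $\min\{\sqrt{K\varepsilon},1/\log(1/\varepsilon)\}$ when the total variation error is at most $\varepsilon\le1/2$. Both branches are sharp up to a universal constant (Theorem 1). The logarithmic branch holds for every jointly convex Lipschitz cost, in every dimension, without smoothness or growth conditions.

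**Rules that do not estimate the shift.** For the multi-product newsvendor under convex constraints, we clip the model's marginal distribution functions to a confidence band (Theorem 2). For linear recourse, we fit the model to the observed frequencies of shadow prices by linear programming (Theorem 3). Neither rule uses $\delta$. For general convex costs, we give a rule that needs only a very wide range for $\delta$, though it is not computationally efficient (Theorem 4).

**Minimax regret.** The optimal factor is of order $1/\log(e+M/d)$ for general convex costs and $M^{-1/4}$ for linear recourse of fixed size. For scalar decisions it is $\min\{\sqrt K M^{-1/4},1/\log(e+M)\}$ (Theorem 5). For the newsvendor on a bounded interval, we also determine the joint effect of training data, fresh data, and shift (Corollary 1).

**Limits.** The shift and the optimal profit cannot be learned with a vanishing factor. Regret also loses its vanishing factor for bilinear costs, for type-1 transport, and, in high dimension, for the $\ell_1$ ground norm (Proposition 1).

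### 1.2. Related Works

**Decisions under distribution shift.** Lipschitz stability of stochastic programs in probability metrics is classical (Rachev and Römisch 2002). Besbes et al. (2022) analyze regret when past data come from distributions near the future one. Li et al. (2026) bound the target-environment regret of distributionally robust and robust satisficing decisions, and they calibrate these methods from partial knowledge of the shift. These analyses do not use a sample from the target distribution. Rychener et al. (2024) combine several data sources by intersecting Wasserstein balls. They find that their frequentist guarantees do not benefit from source data when nothing is known about the shift. Their guarantees certify the objective value, whereas ours concern regret. Proposition 1 shows that this distinction matters.

**Transfer learning.** Hanneke and Kpotufe (2024) describe when source and target data together beat the better of the two. Convex problems fall in their weak regime, where the best rate expressible through their moduli of transfer is that of the better data set. Those moduli compare excess risks under the two distributions. A transport bound contains additional information, and we show that joint convexity makes it usable. Faster combined rates are known in nonparametric regression under covariate shift (Zhou and Yang 2025, Zamolodtchikov 2026). They arise there from the way the two designs cover the covariate space.

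**Borrowed tools.** Restricting a prior decision by the data goes back to Hodges and Lehmann (1952) and Efron and Morris (1971). Relating minimax rates to a modulus of continuity follows Donoho and Liu (1991). Our general rule uses a control variate in the spirit of prediction-powered inference (Angelopoulos et al. 2023) and the selection method of Lepski (1991). A factor linear in the number of cells also appears in the stability of semi-discrete transport (Bansil and Kitagawa 2022). Our logarithm reflects the logarithmic norm of triangular truncation (Kwapień and Pełczyński 1970). The lower bound uses the known square-root factorization of the triangular all-ones matrix (see Fichtenberger et al. 2023).

### 1.3. Research Gaps

To our knowledge, neither the product inequality nor the minimax rates below have appeared before, even for one product. The main difficulty is that the Wasserstein distance and the total variation distance are each uninformative alone. The first gives only the linear bound. The second gives no bound at all when the scale of the problem is unrestricted.

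### 1.4. Notation

All distributions have finite second moments, $|\cdot|$ is the Euclidean norm, and $[K]=\{1,\dots,K\}$. We write $W(F,G)$ for the type-2 Wasserstein distance, which is $\sqrt{d_{\rm OT}(F,G)}$ in Liu et al. (2024). We write ${\rm TV}(F,G)=\sup_A|F(A)-G(A)|$. Logarithms are natural, and $H_m=\sum_{k\le m}1/k$, so that $\log(m+1)\le H_m\le\min\{1+\log m,2\sqrt m\}$. The letter $C$ denotes a universal constant that may change between occurrences. The symbol $\asymp$ denotes equality up to universal factors unless stated otherwise.

## 2. Model

A decision $x$ is chosen from a nonempty compact convex set $X\subseteq\mathbb R^d$ before the demand $\xi\in\mathbb R^n$ is seen.

**Assumption 1.** *The cost $f:\mathbb R^d\times\mathbb R^n\to\mathbb R$ is jointly convex, and $f(x,\cdot)$ is $L$-Lipschitz for each $x\in X$.*

We say that $f$ has *$K$ pieces* if
$$f(x,\xi)=\max_{k\in[K]}f_k(x,\xi),\qquad f_k(x,\xi)=a_k^\top x+b_k^\top\xi+a_{0k},\qquad |b_k|\le L.$$
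Repeated pieces are allowed. The value $K=\infty$ stands for Assumption 1 alone.

The newsvendor with price $p$ and cost $c\in(0,p)$ has $f(q,\xi)=cq-p\min\{q,\xi\}$. Here $K=2$, $L=p$, and the critical ratio is $\kappa=(p-c)/p$. A two-stage linear program with fixed complete recourse and a random right-hand side has one piece for each vertex of the dual feasible set. In that case a piece is a vector of shadow prices. Assumption 1 also covers nonlinear convex recourse with bounded shadow prices.

For a distribution $F$, define
$$Z_F(x)=\mathbb E_F[f(x,\xi)],\qquad {\rm Reg}_F(x)=Z_F(x)-\min_{y\in X}Z_F(y).$$
We call $x$ *$F$-optimal* if ${\rm Reg}_F(x)=0$. Since $|Z_F-Z_G|\le L\,W(F,G)$ on $X$, we have the classical bound
$$|{\rm Reg}_F(x)-{\rm Reg}_G(x)|\le 2L\,W(F,G).\tag{1}$$

The decision maker knows a model $D$ and observes $M$ independent draws from the true distribution $F$. Their empirical distribution is $\hat F$. Throughout, $\delta$ denotes any upper bound on $W(F,D)$. If she holds an ambiguity set instead of a single model, she may take $D$ to be any member. The distance $W(F,D)$ is then at most the distance from $F$ to the set plus the set's diameter.

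**Remark 1 (Selecting the Index of Aversion).** For every $\alpha$, the misspecification-averse order of Liu et al. (2024, theorem 2) is at most Scarf's order. If the model is a point mass at $\mu$ and the truth is a point mass at $\mu+\delta$, every such order has regret at least $(p-c)\delta$. A vanishing factor therefore requires rules outside that family.

## 3. The Cost of Misspecification via a Product Inequality

We first leave sampling aside. We ask how costly a wrong distribution can be when it is close to the truth in both senses.

**Theorem 1 (Product Inequality).** *Let Assumption 1 hold, let ${\rm TV}(F,G)\le\varepsilon$ with $0<\varepsilon\le1/2$, and let $x$ be $G$-optimal.*

*(i) It holds that*
$${\rm Reg}_F(x)\le\frac{20\,L\,W(F,G)}{\log(1/\varepsilon)}.$$

*(ii) If $f$ has $K<\infty$ pieces, then ${\rm Reg}_F(x)\le 2L\,W(F,G)\sqrt{(K-1)\varepsilon}$.*

*(iii) For every $K\in\{2,3,\dots,\infty\}$ and $\varepsilon\in(0,1/2]$, there are a $K$-piece cost with $d=1$ and distributions $F\ne G$ on a nonnegative orthant, with ${\rm TV}(F,G)\le\varepsilon$, whose unique $G$-optimal decision satisfies*
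$${\rm Reg}_F(x)\ge\frac1C\,L\,W(F,G)\,\min\Big\{\sqrt{K\varepsilon},\ \frac1{\log(1/\varepsilon)}\Big\}.$$

The mechanism is as follows. When the total variation distance is small, mass that is transported away from a point must mostly be replaced by mass arriving there. The transport thus forms chains of length about $1/\varepsilon$. For (1) to be tight, the cost difference between two decisions must grow steadily along these chains. Joint convexity then forces the shadow prices to move with the chain at every scale. Bounded shadow prices cannot do so at all of the roughly $\log(1/\varepsilon)$ scales at once, because the discrete Hilbert transform is bounded on $\ell^2$.

## 4. Decision Rules and Performance Guarantees

Theorem 1 is not directly a statistical result, since ${\rm TV}(F,\hat F)=1$ for continuous demand. Each rule below replaces total variation with a weaker discrepancy that can be estimated.

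### 4.1. Analytical Solution for the Newsvendor

Consider $n$ products with $f(q,\xi)=\sum_i(c_iq_i-p_i\min\{q_i,\xi_i\})$ and any compact convex $X\subseteq\mathbb R^n$. A subscript $i$ on a distribution denotes its $i$th marginal distribution function.

**Theorem 2 (Clipped Model).** *Let $\eta\in(0,1)$ and $\varepsilon=\sqrt{\log(2n/\eta)/(2M)}$. Let $G$ have marginals*
$$G_i(t)={\rm median}\{D_i(t),\ \hat F_i(t)-\varepsilon,\ \hat F_i(t)+\varepsilon\}.$$
*With probability at least $1-\eta$, every $G$-optimal order $q$ satisfies*
$${\rm Reg}_F(q)\le|p|\,\delta\,\Big(\frac{2\log(2n/\eta)}{M}\Big)^{1/4}.$$

For one product and a nonbinding constraint, a $G$-optimal order is
$${\rm median}\{D^{-1}(\kappa),\ \hat F^{-1}(\kappa-\varepsilon),\ \hat F^{-1}(\kappa+\varepsilon)\},$$
where $\hat F^{-1}(u)=-\infty$ for $u\le0$ and $\hat F^{-1}(u)=+\infty$ for $u>1$. The newsvendor keeps the model's order if it lies between two order statistics of the fresh data. Otherwise she moves to the nearer one.

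### 4.2. Linear Recourse

Let $f$ have $K<\infty$ pieces, with $K\ge2$. If $d=1$, number them so that $a_1\le\dots\le a_K$. Define the slack
$$r_k(x,\xi)=f(x,\xi)-f_k(x,\xi)\ge0,$$
and let $i(x,\xi)$ be the smallest index with zero slack. Let $\omega^F(x)\in\mathbb R^K$ be the law of $i(x,\xi)$ under $F$. These are the frequencies of the shadow prices at $x$. We compare frequencies in the seminorm
$$\|z\|=\max_{v\in\mathbb R^d}\ \sum_{s\in\{a_1^\top v,\dots,a_K^\top v\}}\Big|\sum_{k:\,a_k^\top v>s}z_k\Big|,$$
where the outer sum runs over distinct values. Put
$$\varepsilon_M=C_0K\sqrt{\frac{V+\log(1/\eta)}{M}},\qquad V=\begin{cases}1&d=1\\ d\log K&d\ge2,\end{cases}$$
where $C_0$ is the universal constant of Lemma 6.

Suppose that $D$ has finitely many scenarios $\zeta_l$. At a decision $x$, solve
$$\begin{aligned}\min_{\Gamma\ge0}\quad&\sum_{l,k}\Gamma_{lk}\,r_k(x,\zeta_l)^2\\ {\rm s.t.}\quad&\sum_k\Gamma_{lk}=D(\{\zeta_l\})\ \ \forall l,\qquad \omega_k=\sum_l\Gamma_{lk}\ \ \forall k,\qquad \|\omega-\omega^{\hat F}(x)\|\le2\varepsilon_M.\end{aligned}\tag{Fit}$$
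This problem assigns shadow prices to the scenarios so that their frequencies agree with the fresh data, at the least total squared slack. It is always feasible. The seminorm depends on $v$ only through the ordering of the numbers $a_k^\top v$, and there are at most $K^{2d}$ such orderings. Hence (Fit) is a linear program of polynomial size for fixed $d$.

Set $s(x)=\sum_k\omega_ka_k$ at an optimum. Let $A=\max_k|a_k|$, which we may assume is positive. Starting anywhere in $X$, iterate
$$x_{t+1}={\rm Proj}_X\Big(x_t-\frac{{\rm diam}(X)}{A\sqrt T}\,s(x_t)\Big),$$
and return the average $\bar x$ of $x_1,\dots,x_T$. Write
$$\tau_T=\frac{A\,{\rm diam}(X)}{\sqrt T},\qquad B=\max_{k,l}\max_{x,y\in X}(a_k-a_l)^\top(y-x).$$

**Theorem 3 (Fitted Shadow Prices).** *Let $f$ have $K<\infty$ pieces, and let $\eta\in(0,1)$.*

*(i) If $D$ has finite support, then with probability at least $1-\eta$,*
$${\rm Reg}_F(\bar x)\le\min\{7L\delta\sqrt{\varepsilon_M},\ 3B\varepsilon_M\}+\tau_T.$$

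*(ii) Let $D$ be arbitrary, and run the rule on the empirical distribution of $N\ge M$ independent training draws from $D$. With probability at least $1-3\eta$,*
$${\rm Reg}_F(\bar x)\le\min\big\{B\varepsilon_N+8L\delta\sqrt{\varepsilon_M/\eta},\ 3B\varepsilon_M\big\}+\tau_T.$$

The first term in (ii) separates estimation error from distribution shift, as the guarantee of Liu et al. (2024) does. Here the shift is multiplied by $M^{-1/4}$. The second term shows that the rule keeps the rate $M^{-1/2}$ however poor the model is.

### 4.3. General Convex Recourse

For a general cost there is no finite list of shadow prices. We instead split each cost difference into two parts. One part is bounded, and we estimate it from the fresh data. The other has nearly the same expectation throughout the Wasserstein ball, and we evaluate it under $D$.

**Theorem 4 (General Convex Costs).** *Let Assumption 1 hold. Fix $\lambda_0>0$, an integer $J\ge0$, and $\eta\in(0,1)$, and put $\nu=d+\log((J+1)/\eta)$. There is a rule $\hat x$, not depending on $\delta$, such that whenever $\delta\le2^J\lambda_0$, with probability at least $1-\eta$,*
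$${\rm Reg}_F(\hat x)\le\frac{C\,L\max\{\delta,\lambda_0\}}{\log(e+M/\nu)}.$$

The range of $\delta$ enters only through its doubly logarithmic width, and only inside the outer logarithm.

## 5. Minimax Regret

An instance consists of $n$, $X$, $f$, $D$, and $\delta>0$. Its minimax regret is the infimum of the numbers $r$ for which some rule achieves ${\rm Reg}_F\le r$ with probability at least $3/4$, for every $F$ with $W(F,D)\le\delta$. The rule may be randomized and may know the instance, including $\delta$. Let $\mathcal R(d,K,M)$ be the supremum of the minimax regret divided by $L\delta$, over all instances with $d$ decision variables and $K$ pieces.

**Theorem 5 (Product Law).** *For all $d\ge1$, $M\ge1$, and $K\in\{2,3,\dots,\infty\}$,*
$$\mathcal R(d,\infty,M)\asymp\frac1{\log(e+M/d)},\qquad \mathcal R(1,K,M)\asymp\min\Big\{\frac{\sqrt K}{M^{1/4}},\ \frac1{\log(e+M)}\Big\}.$$
*For $d\ge2$ and $K<\infty$,*
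$$\mathcal R(1,K,M)\le\mathcal R(d,K,M)\le C\sqrt K\,\Big(\frac{d\log K}{M}\Big)^{1/4}.$$

Consider the goal of cutting the worst-case loss to a small fraction $\rho$ of $L\delta$. Linear recourse of fixed size needs a number of observations of order $\rho^{-4}$. General convex recourse needs $d\exp(\Theta(1/\rho))$ observations. Neither number depends on $\delta$ or on the variability of demand.

**Corollary 1 (Training Data, Fresh Data, and Shift).** *Consider the newsvendor with orders and demands in $[0,1]$. She has $N\ge M$ draws from an unknown $D$ and $M$ draws from $F$, where $W(F,D)\le\delta$. Up to factors depending only on $\kappa$, the minimax regret over all such pairs, at confidence $3/4$, is*
$$p\Big(\frac1{\sqrt N}+\min\Big\{\frac{\delta}{M^{1/4}},\ \frac1{\sqrt M}\Big\}\Big).$$
*It is attained without knowledge of $\delta$.*

For example, take $\delta=M^{-1/2}$ and $N\ge M^{3/2}$. Either data set alone has worst-case regret of order $M^{-1/2}$. Together they achieve $M^{-3/4}$.

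## 6. Limits of the Product Law

**Proposition 1 (Where the Factor Does Not Vanish).** *Fix any $M\ge1$ and $\delta>0$.*

*(i) For the newsvendor, there are $D$ and $F$ with $W(F,D)=\delta$ whose optimal profits differ by $(p-c)\delta$, although the laws of $M$ draws from $D$ and from $F$ are within $0.01$ in total variation.*

*In each of the following settings, there is an instance on which every rule incurs the stated regret with probability at least $0.49$, for some $F$ within distance $\delta$ of $D$.*

*(ii) Regret at least $\delta$, for the cost $f(x,\xi)=x\xi$ on $X=[-1,1]$.*

*(iii) Regret at least $p\delta/2$, for the newsvendor when $W$ is replaced by the type-1 Wasserstein distance.*

*(iv) Regret at least $L\delta/C$, for a jointly convex cost with $d=1$, when the $\ell_1$ norm replaces the Euclidean norm in both $W$ and Assumption 1.*

By (i), an approach that first estimates the shift cannot be reliable across all models. The decision can be learned even though the shift and the profit cannot. Part (ii) separates uncertain quantities, which enter costs in a jointly convex way, from uncertain prices, which enter bilinearly. Parts (iii) and (iv) give a statistical reason to measure misspecification by the quadratic Euclidean transport cost.

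## 7. Conclusion

For jointly convex Lipschitz costs, a wrong model and fresh data are complements. The minimax regret is the model's Wasserstein error times a dimension-free sampling factor, which is polynomial for linear recourse and logarithmic in general. Two questions remain open.

**Intermediate regimes.** For $d\ge2$ and finite $K$, our bounds differ by a factor $(d\log K)^{1/4}$ in the polynomial regime. The logarithmic lower bound uses a demand dimension that grows with $M$. We have not determined the rate for general convex costs in a fixed demand dimension.

**Computation.** The rule of Theorem 4 searches over a net of decisions. We do not know whether its guarantee can be achieved in polynomial time.

---

# E-Companion

## EC.1. Technical Lemmas

In Lemmas 1–3, Assumption 1 holds. We fix $x,y\in X$, put $z=(x+y)/2$, and define
$$g(\xi)=f(x,\xi)-f(y,\xi),\qquad h(\xi)=f(x,\xi)+f(y,\xi)-2f(z,\xi)\ge0.$$
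The function $g$ is $2L$-Lipschitz. Since $z\in X$, every distribution $F$ satisfies
$$\mathbb E_Fh\le{\rm Reg}_F(x)+{\rm Reg}_F(y).\tag{EC.1}$$

**Lemma 1.** *There is a Borel map $b:\mathbb R^n\to\mathbb R^n$ with $|b|\le L$ such that, for all $\xi,\xi'$,*
$$g(\xi)-g(\xi')\le h(\xi)+h(\xi')+(b(\xi)-b(\xi'))^\top(\xi-\xi').$$

**Proof.** Let $(a(\xi),b(\xi))$ be the subgradient of $f$ at $(z,\xi)$ with least norm. It is Borel in $\xi$, and $|b|\le L$. Put $s(\xi)=a(\xi)^\top(x-y)$. Primes denote evaluation at $\xi'$. The subgradient inequalities give
$$f(x,\xi')\ge f(z,\xi)+\tfrac s2+b^\top(\xi'-\xi),\qquad f(y,\xi)\ge f(z,\xi')-\tfrac{s'}2+b'^\top(\xi-\xi').$$
We have $f(x,\cdot)-f(z,\cdot)=(h+g)/2$ and $f(y,\cdot)-f(z,\cdot)=(h-g)/2$. Adding the two inequalities therefore yields
$$(g-g')+(s-s')\le h+h'+2(b-b')^\top(\xi-\xi').$$
Taking $\xi'=\xi$ in each inequality separately gives $|s-g|\le h$ at every point. Hence $s-s'\ge g-g'-h-h'$, and the claim follows. $\square$

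**Lemma 2 (Chain Inequality).** *If $m\ge1$ is an integer and ${\rm TV}(F,G)\le1/m$, then*
$$H_m\,(\mathbb E_Fg-\mathbb E_Gg)\le12L\,W(F,G)+4\,\mathbb E_Fh.$$

**Proof.** *Step 1: A deterministic bound.* For finitely supported sequences $(b_t)$ and $(u_t)$ in $\mathbb R^n$, indexed by $t\in\mathbb Z$, we claim that
$$\sum_t\sum_{k=1}^m\frac1{k^2}(b_{t+k}-b_t)^\top\sum_{j=0}^{k-1}u_{t+j}\le\pi\Big(\sum_t|b_t|^2\Big)^{1/2}\Big(\sum_t|u_t|^2\Big)^{1/2}.\tag{EC.2}$$
By Parseval's identity, it suffices to bound the Fourier multiplier of this bilinear form. At frequency $2\vartheta$ with $\vartheta\in(0,\pi)$, its modulus is at most
$$\sum_{k=1}^m\frac{|e^{2ik\vartheta}-1|^2}{k^2\,|e^{2i\vartheta}-1|}\le\frac2{\sin\vartheta}\sum_{k=1}^\infty\frac{\sin^2(k\vartheta)}{k^2}=\frac{\vartheta(\pi-\vartheta)}{\sin\vartheta}\le\pi.$$

*Step 2: A stationary chain.* Write $W=W(F,G)$ and $\Delta=\mathbb E_Fg-\mathbb E_Gg$. Construct a Markov chain $\xi_0,\zeta_0,\xi_1,\zeta_1,\dots$ with $\xi_0\sim F$ by alternating two couplings. The pair $(\xi_t,\zeta_t)$ is a $W$-optimal coupling of $F$ and $G$. The pair $(\zeta_t,\xi_{t+1})$ is a coupling of $G$ and $F$ with $\mathbb P(\zeta_t\ne\xi_{t+1})\le1/m$.

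The sequence $(\xi_t,\zeta_t)_{t\ge0}$ is stationary. Put $u_t=\zeta_t-\xi_t$ and $b_t=b(\xi_t)$, so that $\mathbb E|u_t|^2=W^2$. Let
$$S_k=(b_k-b_0)^\top\sum_{t<k}u_t.$$
Apply (EC.2) to these sequences, set to zero outside $\{0,\dots,T-1\}$, and take expectations. The right side is at most $\pi LWT$. On the left, $T-m$ values of $t$ contribute $\sum_kk^{-2}\mathbb ES_k$ each. At most $2m$ other values contribute, with expectations bounded independently of $T$. Dividing by $T$ and letting $T\to\infty$ gives
$$\sum_{k=1}^mk^{-2}\,\mathbb ES_k\le\pi LW.$$

*Step 3: Telescoping.* Let $E_k$ be the event that $\zeta_t=\xi_{t+1}$ for all $t<k$. Its complement has probability at most $k/m$. On $E_k$, Lemma 1 gives
$$\sum_{t<k}\big(g(\xi_t)-g(\zeta_t)\big)=g(\xi_0)-g(\xi_k)\le h(\xi_0)+h(\xi_k)+S_k.$$
Off $E_k$, the same sum is at most $2L\sum_{t<k}|u_t|\le S_k+4L\sum_{t<k}|u_t|$. Taking expectations and using the Cauchy–Schwarz inequality,
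$$k\Delta\le2\,\mathbb E_Fh+\mathbb ES_k+4LWk\sqrt{k/m}.$$
Multiply by $k^{-2}$ and sum over $k\le m$. Since $\sum_{k\le m}k^{-1/2}\le2\sqrt m$, we obtain
$$H_m\Delta\le\tfrac{\pi^2}3\,\mathbb E_Fh+(\pi+8)LW.\qquad\square$$

**Lemma 3 (Decomposition).** *For each integer $m\ge1$ and each $\lambda>0$, there are Borel functions $\varphi,\psi$ with $g=\varphi+\psi$ and $0\le\psi\le mH_mL\lambda/6$ such that, whenever $W(F,D)\le\lambda$,*
$$|\mathbb E_F\varphi-\mathbb E_D\varphi|\le\frac{12L\lambda+4\max\{\mathbb E_Fh,\mathbb E_Dh\}}{H_m}.$$

**Proof.** Put $U=mH_mL\lambda/6$, and define the step cost
$$\chi(\xi',\xi)=\frac{6L\lambda+6L|\xi-\xi'|^2/\lambda+4h(\xi)}{H_m}.$$
We claim that every finite sequence $\xi_0,\dots,\xi_\ell$ satisfies
$$g(\xi_\ell)-g(\xi_0)\le\sum_{j=1}^\ell\chi(\xi_{j-1},\xi_j)+U.\tag{EC.3}$$
Write $u_j=\xi_j-\xi_{j-1}$.

If $\ell\ge m$, apply Lemma 2 to the empirical distributions of $\xi_1,\dots,\xi_\ell$ and of $\xi_0,\dots,\xi_{\ell-1}$. Their total variation distance is at most $1/\ell$, and their squared Wasserstein distance is at most $\sum_j|u_j|^2/\ell$. Thus
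$$H_m\big(g(\xi_\ell)-g(\xi_0)\big)\le12L\Big(\ell\sum_j|u_j|^2\Big)^{1/2}+4\sum_{j=1}^\ell h(\xi_j)\le H_m\sum_j\chi(\xi_{j-1},\xi_j).$$
If $\ell<m$, sum the inequalities
$$g(\xi_j)-g(\xi_{j-1})\le2L|u_j|\le\frac{6L|u_j|^2}{\lambda H_m}+\frac{L\lambda H_m}6.$$
This proves (EC.3).

Let $\varphi(\xi)$ be the infimum of $g(\xi_0)+\sum_j\chi(\xi_{j-1},\xi_j)$ over all $\ell\ge0$ and all sequences ending at $\xi_\ell=\xi$. As an infimum of continuous functions, $\varphi$ is Borel. The case $\ell=0$ and (EC.3) give $g-U\le\varphi\le g$. Appending one step gives $\varphi(\xi)-\varphi(\xi')\le\chi(\xi',\xi)$. Integrate this inequality against an optimal coupling of $F$ and $D$, in both orders, and set $\psi=g-\varphi$. $\square$

**Lemma 4 (Net).** *Let $Y\subseteq\mathbb R^d$ be nonempty, compact, and convex, and let $\rho\in(0,1]$. There is a set $\mathcal N\subseteq Y$ of at most $(6/\rho)^d$ points that meets $(1-\rho)x+\rho Y$ for every $x\in Y$.*

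**Proof.** The case of a single point is trivial. Otherwise, work in the affine hull of $Y$, which we may assume has dimension $d$. We use the averaging argument of Stein (1956). By Fubini's theorem,
$$\int_Y{\rm vol}\big(Y\cap(2o-Y)\big)\,{\rm d}o=2^{-d}\,{\rm vol}(Y)^2.$$
Hence, for some $o\in Y$, the symmetric body $S=(Y-o)\cap(o-Y)$ has volume at least $2^{-d}{\rm vol}(Y)$.

Let $\mathcal N\subseteq Y$ be maximal with pairwise distances greater than $\rho$ in the norm with unit ball $S$. The translates of $(\rho/2)S$ by $\mathcal N$ are disjoint and lie in $Y+(\rho/2)(Y-o)$. Comparing volumes gives $|\mathcal N|\le((4+2\rho)/\rho)^d\le(6/\rho)^d$. By maximality, $\mathcal N$ meets $(1-\rho)x+\rho o+\rho S$, which is contained in $(1-\rho)x+\rho Y$. $\square$

**Lemma 5 (Approximate Subgradient).** *Let $f$ have $K<\infty$ pieces, and fix $x$. Let $(\xi,i,k)$ be random, with $\xi\sim F$, $i,k\in[K]$, and $r_i(x,\xi)=0$. Let $\omega'$ and $\omega$ be the laws of $i$ and $k$, and put $R^2=\mathbb E[r_k(x,\xi)^2]$. Then, for all $y$,*
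$$Z_F(y)\ge Z_F(x)+\Big(\sum_l\omega_la_l\Big)^\top(y-x)-R\sqrt{\|\omega-\omega'\|}.$$

**Proof.** Put $t_l=a_l^\top(y-x)$ and $r=r_k(x,\xi)$. Evaluating pieces $i$ and $k$ at $y$ gives
$$f(y,\xi)-f(x,\xi)\ge\max\{t_i,\,t_k-r\}=t_k-\min\{t_k-t_i,\,r\}.$$
Let $s_1<s_2<\cdots$ be the distinct values among the $t_l$, and fix $w>0$. Define $\phi(s_1)=0$ and
$$\phi(s_{j+1})=\phi(s_j)+\min\{s_{j+1}-s_j,\,w\}.$$
Then $\phi(t_k)-\phi(t_i)\ge\min\{t_k-t_i,w\}$, whichever sign $t_k-t_i$ has. Therefore
$$\min\{t_k-t_i,r\}\le\min\{t_k-t_i,w\}+(r-w)^+\le\phi(t_k)-\phi(t_i)+\frac{r^2}{4w}.$$
Summation by parts gives
$$\mathbb E[\phi(t_k)-\phi(t_i)]\le w\sum_j\big|\mathbb P(t_k>s_j)-\mathbb P(t_i>s_j)\big|\le w\|\omega-\omega'\|.$$
Take expectations and the infimum over $w$. $\square$

The same summation by parts shows that, for probability vectors $\omega,\omega'$ and $x,y\in X$,
$$\Big|\sum_l(\omega_l-\omega'_l)\,a_l^\top(y-x)\Big|\le B\|\omega-\omega'\|.\tag{EC.4}$$
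The definition of the seminorm also gives $\|\omega-\omega'\|\le(K-1)\,{\rm TV}(\omega,\omega')$.

**Lemma 6 (Shadow-Price Frequencies).** *For a universal constant $C_0$, with probability at least $1-\eta$, we have $\sup_x\|\omega^{\hat F}(x)-\omega^F(x)\|\le\varepsilon_M$.*

**Proof.** We use the following standard bound (Vershynin 2018, section 8.3). For a class of sets with VC dimension $V'\ge1$, the expected supremum of $|\hat F-F|$ over the class is at most $C\sqrt{V'/M}$.

Consider the sets $\{\xi:a_{i(x,\xi)}^\top v>s\}$, indexed by $(x,v,s)$. On $m\ge d$ given points, the indices $i(x,\cdot)$ are determined by the signs of at most $mK^2/2$ affine functions of $x$. These have at most $(emK^2/d)^d$ sign patterns. There are at most $(2K+1)^{d+1}$ sets of the form $\{k:a_k^\top v>s\}$. Shattering $m$ points thus requires
$$2^m\le(emK^2/d)^d(2K+1)^{d+1},$$
which forces $m\le Cd\log K$. The seminorm is a sum of at most $K-1$ deviations on such sets. Its expected supremum is therefore at most $CK\sqrt{d\log K/M}$.

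If $d=1$, the seminorm of a vector with zero sum is attained at $v=1$. Moreover, $a_{i(x,\xi)}$ is the left derivative of $f(\cdot,\xi)$ at $x$. For each threshold $s$, the sets are therefore nested in $x$ and have VC dimension at most one. Summing over the thresholds bounds the expected supremum by $CK/\sqrt M$.

In both cases, changing one observation changes the supremum by at most $K/M$. The bounded differences inequality completes the proof. $\square$

**Lemma 7 (Hard Instance).** *Let $K\in\{2,3,\dots,\infty\}$ and $0<\theta\le10^{-3}$. There are an integer $k\ge1$, a cost with at most $K$ pieces and $L=\sqrt5$ on $X=[-\frac12,\frac12]$, and finitely supported distributions $D,F_+,F_-$ on a nonnegative orthant such that*

*(a) ${\rm Reg}_{F_\pm}(x)=k\theta(\frac12\pm x)$;*

*(b) $W(F_\pm,D)^2\le4.5\,k\theta$;*

*(c) ${\rm TV}(F_+,F_-)=2\theta$ and ${\rm KL}(F_+\|F_-)\le33\theta^2$;*

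*(d) $k\theta\ge\min\{K\theta/2,\ 1/(20\Lambda^2)\}$, where $\Lambda=1+\log(1/\theta)$.*

**Proof.** Since $10\theta\Lambda^2\le1$, the integer $k=\min\{K-1,\lfloor1/(10\theta\Lambda^2)\rfloor\}$ is positive and satisfies (d). Put $H=H_k\le\Lambda$.

*Step 1: A curve.* Let $\gamma_j=\binom{2j}j4^{-j}$, the Taylor coefficients of $(1-t)^{-1/2}$. They satisfy $\sum_{i=0}^j\gamma_i\gamma_{j-i}=1$ and, by induction, $\gamma_j^2\le1/(j+1)$. With $e_i$ the unit vectors of $\mathbb R^k$, define
$$\beta_l=H^{-1/2}\sum_{i=1}^l\gamma_{l-i}e_i\quad(0\le l\le k),\qquad u_j=H^{1/2}\sum_{i=j}^k\gamma_{i-j}e_i\quad(1\le j\le k).$$
Then $|\beta_l|\le1$, $|u_j|\le H$, and $\beta_l^\top u_j=\mathbf 1\{j\le l\}$. Let $z:[0,k]\to\mathbb R^k$ be the continuous curve with $z(0)=0$ and derivative $u_j$ on $(j-1,j)$. It satisfies $\beta_l^\top z(s)=\min\{s,l\}$.

*Step 2: The cost.* For $\xi=(z,w)\in\mathbb R^k\times\mathbb R$, let
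$$f(x,\xi)=\max_{0\le l\le k}\big\{lx+2\beta_l^\top z-l+(-1)^lw\big\}.$$
This cost has $k+1\le K$ pieces and is $\sqrt5$-Lipschitz in $\xi$. Consider a point $(z(s),(-1)^j)$ with $|s-j|\le\frac12$, and let $|x|\le\frac12$. Since $2\min\{s,l\}-l=s-|s-l|$, piece $j$ minus piece $l$ equals
$$|s-l|-|s-j|+(j-l)x+1-(-1)^{j+l}\ \ge\ \frac{|j-l|}2-1+\big(1-(-1)^{j+l}\big).$$
The right side is nonnegative both when $|j-l|\ge2$ and when $|j-l|=1$. At such a point, $f(\cdot,\xi)$ is therefore affine on $X$ with slope $j$.

*Step 3: A path.* Put $\ell=\lceil H^2\rceil$ and start from $P_0=(z(0),1)$. For each $j=1,\dots,k$:

1. Take $\ell$ equal steps from $z(j-1)$ to $z(j-\frac12)$, keeping $w=(-1)^{j-1}$.
2. Switch $w$ to $(-1)^j$ in one step.
3. Take $\ell$ equal steps to $z(j)$.

This gives distinct points $P_0,\dots,P_T$ with $T=k(2\ell+1)\le5kH^2$, so $T\theta\le1/2$. Each point is of the type treated in Step 2. The slope is $0$ at $P_0$ and $k$ at $P_T$. The squared step lengths sum to at most $k(H^2/(2\ell)+4)\le4.5k$.

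*Step 4: The distributions.* Let $D$ put mass $\theta$ on each of $P_1,\dots,P_{T-1}$ and split the rest equally between $P_0$ and $P_T$. Each endpoint has mass at least $1/4$. Obtain $F_+$ from $D$ by moving mass $\theta$ from $P_0$ to $P_T$. Obtain $F_-$ by the reverse move.

Either change can be realized by moving mass $\theta$ along every step of the path, which proves (b). Subtract a common linear function of $x$ from all pieces so that $Z_D$ is constant on $X$. Then $Z_{F_\pm}$ has slope $\pm k\theta$, which proves (a). For (c), the total variation distance is immediate, and
$${\rm KL}(F_+\|F_-)\le\chi^2(F_+\|F_-)\le\frac{8\theta^2}{1/4-\theta}\le33\theta^2.$$
Finally, translate $\xi$ so that all points are nonnegative. $\square$

## EC.2. Proofs

**Proof of Theorem 1.** Let $y$ be $F$-optimal, and write $W=W(F,G)$.

(i) Since $x$ is $G$-optimal, $\mathbb E_Gg\le0$. Hence ${\rm Reg}_F(x)=\mathbb E_Fg\le\mathbb E_Fg-\mathbb E_Gg$. By (EC.1) and (1), $\mathbb E_Fh\le{\rm Reg}_F(x)\le2LW$. Apply Lemma 2 with $m=\lfloor1/\varepsilon\rfloor$, for which $H_m\ge\log(1/\varepsilon)$.

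(ii) Let $\iota(\xi)$ be the index that maximizes $a_l^\top(y-x)$ among the pieces with $r_l(x,\xi)=0$, with ties broken by the smallest index. Let $(\xi,\zeta)$ be an optimal coupling of $F$ and $G$. Apply Lemma 5 with $i=\iota(\xi)$ and $k=\iota(\zeta)$.

The slacks are $2L$-Lipschitz and $r_k(x,\zeta)=0$, so $R\le2LW$. Both indices come from the same map $\iota$, so ${\rm TV}(\omega,\omega')\le\varepsilon$ and $\|\omega-\omega'\|\le(K-1)\varepsilon$. Finally, $(\sum_l\omega_la_l)^\top(y-x)$ is the directional derivative of $Z_G$ at $x$ toward $y$. It is nonnegative by optimality. Lemma 5 now gives the claim.

(iii) Use Lemma 7 with $\theta=\min\{\varepsilon/2,10^{-3}\}$, $F=F_+$, and $G=F_-$. The unique $G$-optimal decision is $x=\frac12$, and its regret under $F$ is $k\theta$. Since $W\le2\sqrt{4.5k\theta}$ and $L=\sqrt5$, we have ${\rm Reg}_F(x)\ge LW\sqrt{k\theta}/10$. Property (d) finishes the proof. $\square$

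**Proof of Theorem 2.** Each $G_i$ is a distribution function that agrees with $D_i$ far enough in both tails. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that $\mathbb P(\sup_t|\hat F_i(t)-F_i(t)|>\varepsilon)\le2e^{-2M\varepsilon^2}$. Hence, with probability at least $1-\eta$, these suprema are at most $\varepsilon$ for all $i$.

On this event, $|G_i-F_i|\le2\varepsilon$, and $G_i(t)$ lies between $D_i(t)$ and $F_i(t)$ for all $t$. The quantile function of $G_i$ then lies between those of $D_i$ and $F_i$. The quantile coupling is optimal on the line, so $W(G_i,F_i)\le\delta_i:=W(D_i,F_i)$. Also $\sum_i\delta_i^2\le\delta^2$.

Let $y$ be $F$-optimal. Apply Lemma 5 to each product, as in the proof of Theorem 1(ii). The slacks of product $i$ are $p_i$-Lipschitz. Its active piece is determined by an event $\{\xi_i\le q_i\}$ or $\{\xi_i<q_i\}$, so $\|\omega-\omega'\|\le2\varepsilon$. The linear terms sum to the directional derivative of $Z_G$ at $q$ toward $y$, which is nonnegative. Therefore
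$${\rm Reg}_F(q)\le\sum_ip_i\delta_i\sqrt{2\varepsilon}\le|p|\,\delta\sqrt{2\varepsilon}.\qquad\square$$

**Proof of Theorem 3.** *Step 1: Reduction to an approximate subgradient.* Suppose that a number $E$ satisfies
$$Z_F(y)\ge Z_F(x)+s(x)^\top(y-x)-E\qquad\forall x,y\in X.\tag{EC.5}$$
Let $\gamma$ be the step size. Projection is nonexpansive and $|s|\le A$, so
$$2\gamma\,s(x_t)^\top(x_t-y)\le|x_t-y|^2-|x_{t+1}-y|^2+\gamma^2A^2.$$
Summing gives $T^{-1}\sum_ts(x_t)^\top(x_t-y)\le\tau_T$. By (EC.5) and convexity, ${\rm Reg}_F(\bar x)\le E+\tau_T$. It remains to find $E$.

Work on the event of Lemma 6. Every feasible $\omega$ in (Fit) has $\|\omega-\omega^F(x)\|\le3\varepsilon_M$. The vector $\sum_k\omega^F_k(x)a_k$ is a subgradient of $Z_F$ at $x$. By (EC.4), we may take $E=3B\varepsilon_M$ in both parts of the theorem.

*Step 2: Part (i).* Let $(\xi,\zeta)$ be an optimal coupling of $F$ and $D$. The joint law of $(\zeta,i(x,\xi))$ is feasible in (Fit), because its second marginal is $\omega^F(x)$. Its objective value is at most $4L^2\delta^2$.

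Given $(\xi,\zeta)$, draw $k$ from the conditional law, given $\zeta$, of an optimal $\Gamma$. Then $\mathbb E[r_k(x,\zeta)^2]\le4L^2\delta^2$. The slacks are $2L$-Lipschitz, so Minkowski's inequality gives $R\le4L\delta$. Lemma 5 yields (EC.5) with $E=4L\delta\sqrt{3\varepsilon_M}\le7L\delta\sqrt{\varepsilon_M}$.

*Step 3: Part (ii).* For the analysis only, couple each training draw $\zeta_l$ optimally with a draw $\xi_l\sim F$, independently over $l$. Let $\tilde F$ be the empirical distribution of the $\xi_l$. By Markov's inequality and Lemma 6, outside a further event of probability at most $2\eta$,
$$\frac1N\sum_l|\xi_l-\zeta_l|^2\le\frac{\delta^2}\eta,\qquad\sup_x\|\omega^{\tilde F}(x)-\omega^F(x)\|\le\varepsilon_N\le\varepsilon_M.$$
Then $\|\omega^{\tilde F}(x)-\omega^{\hat F}(x)\|\le2\varepsilon_M$, so Step 2 applies with $\tilde F$ in place of $F$. This time $\|\omega-\omega^{\tilde F}(x)\|\le4\varepsilon_M$. We obtain (EC.5) for $\tilde F$ with $E=8L\delta\sqrt{\varepsilon_M/\eta}$.

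For every $\xi$,
$$f(y,\xi)-f(x,\xi)=\int_0^1a_{i(x+t(y-x),\xi)}^\top(y-x)\,{\rm d}t.$$
By (EC.4), the differences $Z_{\tilde F}(y)-Z_{\tilde F}(x)$ and $Z_F(y)-Z_F(x)$ are therefore within $B\varepsilon_N$ of each other. Adding this error proves (ii). $\square$

**Proof of Theorem 4.** Let $x_0$ be $D$-optimal. If $M<\nu$, return $x_0$ and use (1). Otherwise put $m=\lfloor(M/\nu)^{1/5}\rfloor\ge1$, so that $H_m\ge\log(e+M/\nu)/C$.

*Step 1: The rule.* For $j=0,\dots,J$, define
$$\lambda_j=2^j\lambda_0,\qquad\sigma_j=L\lambda_j/H_m,\qquad X_j=\{x\in X:{\rm Reg}_D(x)\le2L\lambda_j\}.$$
Let $\mathcal N_j\subseteq X_j$ be the net of Lemma 4 with $\rho=1/m$. For each $j$ and each $x\in\mathcal N_0\cup\dots\cup\mathcal N_j$, apply Lemma 3 to $g=f(x,\cdot)-f(x_0,\cdot)$ with $\lambda=\lambda_j$. Define
$$\hat Z_j(x)=\mathbb E_D\varphi+\mathbb E_{\hat F}\psi.$$
Call $x$ *accepted at level $j$* if
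$$\hat Z_j(x)\le\min_{y\in\mathcal N_j}\hat Z_j(y)+78\sigma_j.$$
Find the smallest $i$ for which some point of $\mathcal N_i$ is accepted at all levels $i,\dots,J$, and return such a point $\hat x$. The value $i=J$ always qualifies.

*Step 2: Accuracy of the estimates.* There are at most $(J+1)^2(6m)^d$ functions $\psi$, and none depends on the sample. Put
$$u=\log\big(2(J+1)^2(6m)^d/\eta\big)\le\nu\log(12m)\le3\nu m.$$
By Hoeffding's inequality and a union bound, with probability at least $1-\eta$, every $\psi$ at every level $j$ satisfies
$$|\mathbb E_{\hat F}\psi-\mathbb E_F\psi|\le\frac{mH_mL\lambda_j}6\sqrt{\frac{3\nu m}{2M}}\le\sigma_j.$$
The last step uses $H_m^2\le4m$ and $m^5\nu\le M$.

Let $j^\star$ be the smallest level with $\lambda_{j^\star}\ge\delta$, and let $j\ge j^\star$. By (1), ${\rm Reg}_F\le4L\lambda_j$ on $X_j$ and ${\rm Reg}_F(x_0)\le2L\lambda_j$. By (EC.1), both expectations of $h$ in Lemma 3 are at most $6L\lambda_j$. Hence, for all $x\in\mathcal N_0\cup\dots\cup\mathcal N_j$,
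$$\big|\hat Z_j(x)-\big(Z_F(x)-Z_F(x_0)\big)\big|\le37\sigma_j.\tag{EC.6}$$

*Step 3: Selection.* By (1), every $F$-optimal decision lies in $X_{j^\star}$. By Lemma 4 and convexity, some $x^\star\in\mathcal N_{j^\star}$ has
$${\rm Reg}_F(x^\star)\le4L\lambda_{j^\star}/m\le4\sigma_{j^\star}.$$
By (EC.6), $x^\star$ is accepted at every level $j\ge j^\star$. Thus $i\le j^\star$, and $\hat x$ is accepted at level $j^\star$. Using (EC.6) again,
$${\rm Reg}_F(\hat x)\le{\rm Reg}_F(x^\star)+(74+78)\sigma_{j^\star}\le156\,\sigma_{j^\star}.$$
Finally, $\lambda_{j^\star}\le2\max\{\delta,\lambda_0\}$. $\square$

**Proof of Theorem 5.** *Upper bounds.* Theorem 4 with $J=0$, $\lambda_0=\delta$, and $\eta=1/4$ gives $\mathcal R(d,K,M)\le C/\log(e+M/d)$ for every $K$.

For finite $K$, replace $D$ by a finitely supported distribution within distance $\delta$ of it. Apply Theorem 3(i) with $2\delta$ in place of $\delta$, $\eta=1/4$, and $T$ large. This gives $\mathcal R(d,K,M)\le C\sqrt K(V/M)^{1/4}$.

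*Lower bounds.* Adding unused decision variables shows that $\mathcal R(1,K,M)\le\mathcal R(d,K,M)$. It remains to treat $d=1$ with any $K$, and any $d$ with $K=\infty$. We handle both by Assouad's method.

Take the instance of Lemma 7 with $\theta=10^{-3}\min\{1,\sqrt{d/M}\}$. For $x\in[-\frac12,\frac12]^d$ and demand $(\xi,y)$ with $y\in\mathbb R^d$, define
$$\bar f(x,\xi,y)=\max_{j\in[d]}\{f(x_j,\xi)+y_j\}.$$
This cost is jointly convex and $\sqrt6$-Lipschitz in the demand. It has at most $K$ pieces if $d=1$.

For $\sigma\in\{+,-\}^d$, define $\bar F_\sigma$ by drawing $j$ uniformly from $[d]$, setting $y=Se_j$, and drawing $\xi\sim F_{\sigma_j}$. Choose $S$ so large that the $j$th term attains the maximum at every support point and every feasible $x$. Define $\bar D$ in the same way from $D$. Then
$$W(\bar F_\sigma,\bar D)\le\delta_0:=\sqrt{4.5k\theta},\qquad{\rm Reg}_{\bar F_\sigma}(x)=\frac{k\theta}d\sum_j\Big(\frac12+\sigma_jx_j\Big).$$

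Changing one sign of $\sigma$ from $+$ to $-$ gives a Kullback–Leibler divergence of at most $33M\theta^2/d\le33\cdot10^{-6}$ between the laws of the sample. By Pinsker's inequality, their total variation distance is below $0.01$. With $\sigma$ uniform, any rule therefore has $\mathbb P(\sigma_j\hat x_j\ge0)\ge0.49$ for each $j$.

The fraction of such coordinates lies in $[0,1]$ and has mean at least $0.49$. It is thus at least $1/4$ with probability at least $0.32$. For some $\sigma$, the regret is then at least $k\theta/8$ with probability greater than $1/4$. Hence
$$\mathcal R(d,K,M)\ge\frac{k\theta/8}{\sqrt6\,\delta_0}\ge\frac{\sqrt{k\theta}}{42}.$$
Property (d) of Lemma 7 gives both claimed lower bounds. Replacing $\bar f(x,\cdot)$ by $a\bar f(x,\cdot/b)$ and scaling demand by $b$ realizes any prescribed $L$ and $\delta$ with the same ratio. $\square$

**Proof of Corollary 1.** For the upper bound, use Theorem 3(ii) with $d=1$, $K=2$, $B=L=p$, $\eta=1/12$, and $T$ large. The resulting bound has the stated order because $N\ge M$.

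For the lower bound, let $D_{u,s}$ put mass $\kappa+u$ at $0$ and the rest at $s>0$. Put $\theta=\kappa(1-\kappa)/(100\sqrt M)$. Then
$${\rm KL}(D_{\theta,s}\|D_{-\theta,s})\le\frac{5\theta^2}{\kappa(1-\kappa)},$$
so the laws of $M$ draws from these two distributions are within $0.01$ in total variation.

Under $D_{\pm\theta,s}$, the expected cost has slope $\pm p\theta$ on $(0,s)$ and increases beyond $s$. An order $q\ge s/2$ has regret at least $p\theta s/2$ under $D_{\theta,s}$. An order $q\le s/2$ has at least the same regret under $D_{-\theta,s}$. Every rule therefore incurs regret at least $p\theta s/2$, with probability at least $0.49$, under one of the two distributions.

Take $D=D_{0,s}$ with $s=\min\{1,\delta/\sqrt\theta\}$. Then $W(D_{\pm\theta,s},D)=s\sqrt\theta\le\delta$, and the training data carry no information about the sign. The regret is at least $(p/2)\min\{\theta,\delta\sqrt\theta\}$. For the term $N^{-1/2}$, take $D=F=D_{\pm\theta,1}$, with $N+M$ in place of $M$ in the definition of $\theta$. The larger of the two lower bounds is at least half their sum. $\square$

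**Proof of Proposition 1.** (i) Let $D$ be uniform on $[0,S]$ and $F$ uniform on $[\delta,S+\delta]$, with $S=100M\delta$ and $X=[0,S+\delta]$. Translating demand by $\delta$ raises the optimal profit by $(p-c)\delta$. The laws of the samples are within $M\delta/S=0.01$ in total variation.

(ii) Let $D$ and $F_\pm$ be normal with variance $10^4M\delta^2$ and means $0$ and $\pm\delta$. The laws of the samples under $F_+$ and $F_-$ are within $0.01$ in total variation. The regrets are $\delta(1\pm x)$.

(iii) Use the two-point distributions from the proof of Corollary 1, with $s=\delta/\theta$ and $X=[0,s]$. The type-1 distance from $D_{\pm\theta,s}$ to $D_{0,s}$ is $s\theta=\delta$, and the regret is at least $p\theta s/2=p\delta/2$.

(iv) Repeat the construction of Lemma 7 with
$$\theta=10^{-3}/\sqrt M,\qquad k=\lfloor1/(6\theta)\rfloor,\qquad\beta_l=e_1+\dots+e_l,\qquad u_j=e_j,\qquad\ell=1.$$
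Again $\beta_l^\top u_j=\mathbf 1\{j\le l\}$ and $T\theta=3k\theta\le1/2$. The cost is $2$-Lipschitz for the $\ell_1$ norm, and the squared $\ell_1$ step lengths sum to $4.5k$. Properties (a)–(c) therefore hold, now with $k\theta\ge1/12$. By (c) and Pinsker's inequality, every rule has regret at least $k\theta/2$, with probability at least $0.49$, under one of $F_\pm$. The ratio of this regret to $2\sqrt{4.5k\theta}$ is bounded below by a positive universal constant. Rescaling demand gives the prescribed $\delta$. $\square$
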